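# Combining conditional singular value tests: negative dependence of the p-values of a noisy matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional singular value (CSV) method of Choi, Taylor and Tibshirani attaches an exact pivot to each singular value of an $N\times p$ matrix, $N>p$, observed in Gaussian noise of known variance. We ask in which direction these pivots depend on one another, and what it costs to treat them as independent. We show that they are negatively dependent for every signal matrix, as are the leave-one-out pivots of any totally positive (MTP$_2$) density. Over that class we find the exact worst-case size of Stouffer's test, about $6.2\%$ at nominal level $5\%$, and show that dependence can at most double the variance of an additive statistic. Under pure noise, the StrongStop rule applied to CSV p-values keeps its level $\alpha$ for $\alpha\le0.01$, and for $\alpha\le0.1$ if its first threshold is halved. We also prove that the integrated CSV test rejects more often than the CSV test under every nonzero signal.

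## 1. Introduction

### 1.1. Overview

In principal component analysis, the number of components is usually chosen by reading the singular values in order. Choi, Taylor and Tibshirani (2014), henceforth CTT, turn each of them into a p-value by locating it within its conditional distribution given all the others. For a set of examination scores, one of their analyses gives $0.000$, $0.015$, $0.573$ and $0.940$.

Any conclusion drawn from such a list depends on its joint law. CTT use a stopping rule designed for independent p-values, and leave the dependence for later study. The singular values of a noise matrix are positively dependent, while each p-value is independent of all the other singular values. One might therefore expect positive dependence, or none.

We ask whether these p-values can be combined without being independent. Our findings are as follows.

1. For every signal matrix, any two CSV pivots are strictly negatively correlated. The cause is general: total positivity of a density makes its leave-one-out pivots negatively dependent (Theorem 2.1).
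2. Under pure noise, the dependence between neighbours does not fade as the matrix grows (Theorem 2.2). Yet for any signal it can at most double the variance of a sum of functions of single pivots (Theorem 2.3).
3. Stouffer's and Fisher's tests need only small corrections. For Stouffer's test our correction is the best possible over totally positive densities (Theorem 3.1).
4. For $\alpha\le0.1$, a one-step modification of StrongStop runs past the last sample component whose signal exceeds a given threshold with probability at most $\alpha$. Under pure noise and for $\alpha\le0.01$, no modification is needed (Theorem 4.1).

The same monotonicity shows that integrating out the smaller singular values always raises the rejection probability under a nonzero signal, a gain that CTT observed in simulations (Theorem 5.1).

### 1.2. Related work

The CSV test extends the Kac–Rice test of Taylor, Loftus and Tibshirani (2013). Perry et al. (2024) adapt it to the proportion of variance explained. The exact results in these papers concern one pivot at a time. StrongStop is due to G'Sell et al. (2016), who assume independent null p-values.

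Closest to our question is Fithian et al. (2015). They give conditions under which sequential selective p-values are independent, and report a negative correlation between saturated-model p-values in a two-variable regression. For Gaussian densities the sign in Theorem 2.1 is classical. Total positivity then means that the precision matrix has nonpositive off-diagonal entries (Karlin and Rinott, 1980), and up to scaling this matrix is the covariance of the leave-one-out residuals. We know of no earlier version for general densities or for singular values.

The positive dependence of Wishart roots goes back to Dykstra and Hewett (1978), and Perlman and Olkin (1980) used it to prove that invariant tests are unbiased. Our notion of negative dependence is that of Block, Savits and Shaked (1985). The comparison (2.4) below uses a known replacement argument; see Shao (2000) and Rüschendorf (2004).

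Chi, Ramdas and Wang (2022) study multiple testing with negative dependence as an assumption. For Stouffer's test at nominal level $0.05$, the usual Chernoff argument under negative dependence bounds the size by $0.26$. We obtain $0.062$ by Stein's method, in the manner of the tail bounds of Viens (2009).

### 1.3. Organization of the paper

Section 2 reviews the pivots and describes their dependence. Section 3 treats pooled tests, Section 4 treats StrongStop, and Section 5 compares the CSV test with its integrated version. Section 6 lists what remains open. All proofs are in the Appendix.

## 2. The Joint Distribution of the Pivots

### 2.1. Review of the CSV test

Let $Y=B+E\in\mathbb R^{N\times p}$ with $N>p\ge2$. The entries of $E$ are independent $N(0,\sigma^2)$, $\sigma$ is known, and $B$ is arbitrary. Write $Y=UDV^T$, with singular values $d_1>\dots>d_p$, and put $d_0=\infty$, $d_{p+1}=0$. The signal in the $k$th sample component is $\tilde\Lambda_k=U_k^TBV_k$.

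CTT show that, given $(U,V)$, the singular values have density

$$
f(d)\propto\prod_{k=1}^p e^{-(d_k-\tilde\Lambda_k)^2/2\sigma^2}d_k^{N-p}\prod_{i<j}(d_i^2-d_j^2)_+,\qquad d\in(0,\infty)^p. \tag{2.1}
$$

Their statistic is

$$
\mathbb S_{k,\delta}=\frac{\int_{d_k}^{d_{k-1}}e^{-(z-\delta)^2/2\sigma^2}z^{N-p}\prod_{j\ne k}|z^2-d_j^2|\,dz}{\int_{d_{k+1}}^{d_{k-1}}e^{-(z-\delta)^2/2\sigma^2}z^{N-p}\prod_{j\ne k}|z^2-d_j^2|\,dz}. \tag{2.2}
$$

We call $S_k=\mathbb S_{k,\tilde\Lambda_k}$ the $k$th *CSV pivot*. It is uniform given $(U,V)$, and inverting it gives CTT's confidence interval for $\tilde\Lambda_k$. Since $\mathbb S_{k,\delta}$ increases in $\delta$, it is a p-value for the hypothesis $\tilde\Lambda_k\le\delta$. When $B=0$, the pivots are the CSV p-values $\mathbb S_{k,0}$.

More generally, let $X\in\mathbb R^n$ have density $f$, and let $\bar F_k(\cdot\mid x_{-k})$ be the survival function of $X_k$ given the other coordinates. The *leave-one-out pivots* of $X$ are

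$$
S_k=\bar F_k(X_k\mid X_{-k}),\qquad k=1,\dots,n. \tag{2.3}
$$

### 2.2. The sign of the dependence

A density is MTP$_2$ if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. A function $h$ is supermodular if $h(x)+h(y)\le h(x\wedge y)+h(x\vee y)$.

We say that a vector $S$ of uniform variables is *negatively dependent through stochastic ordering* (NDS) if, for each $k$, there is a random element $T_k$ independent of $S_k$ such that

$$
S_j=\psi_{jk}(S_k,T_k)\quad\text{a.s.},\qquad j\ne k,
$$

with every $\psi_{jk}$ nonincreasing in its first argument. Conditioning on $S_k=s$ always means substituting $s$ in this representation.

**Theorem 2.1.**

*(a) The leave-one-out pivots of an MTP$_2$ density are NDS.*

*(b) If $S$ is NDS and $S^*$ has independent uniform coordinates, then*

$$
\mathbb E\,h(S)\le\mathbb E\,h(S^*)\quad\text{for every measurable supermodular } h\ge0. \tag{2.4}
$$

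*(c) For every $B$, the CSV pivots are NDS and $\operatorname{Cov}(S_j,S_k)<0$ for all $j\ne k$. Both statements hold given $(U,V)$ and unconditionally.*

We apply (2.4) to two standard kinds of supermodular function: products of nonnegative nonincreasing functions of single coordinates, and convex functions of sums of nonincreasing ones.

Part (a) also covers independent variables conditioned on their ordering, and the null law of sample canonical correlations.

It cannot be strengthened to negative association in the sense of Joag-Dev and Proschan (1983). To see this, let $g$ be the density of a positively correlated normal pair, mapped increasingly onto $(2,3)^2$. The equal mixture of $g(x_1,x_2)g(x_3,x_4)$ and the uniform density on $(0,1)^4$ is MTP$_2$. The events $\{S_1,S_2\le\frac12\}$ and $\{S_3,S_4\le\frac12\}$ are independent within each component. Their common probability is below $\frac14$ in the first component and equal to $\frac14$ in the second, so they are positively correlated.

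### 2.3. The size of the dependence

Define the increasing function

$$
\lambda(s)=\frac{2+s}{3}+\frac{s}{\log(1/s)-1+s},\qquad 0<s<1.
$$

**Theorem 2.2.** *If $B=0$, then for all $N>p$, $1\le k<p$ and $s,u\in(0,1)$,*

$$
\mathbb P(S_{k+1}\le u\mid S_k=s)\le u^{1/\lambda(s)}.
$$

Since $\lambda(0.05)<0.71$, a p-value below $0.05$ is followed by another with probability less than $0.015$, whatever $N$, $p$ and $k$. Neighbouring p-values are therefore not independent in any asymptotic regime.

The next result limits how much the dependence can accumulate.

**Theorem 2.3.** *If $S$ is NDS, then for arbitrary square-integrable $f_1,\dots,f_n$,*

$$
\operatorname{Var}\sum_k f_k(S_k)\le2\sum_k\operatorname{Var}f_k(S_k).
$$

*The constant $2$ cannot be lowered for leave-one-out pivots of MTP$_2$ densities.*

No monotonicity is required of the $f_k$. For example, the number of the $p$ two-sided $1-\alpha$ intervals that miss their targets has variance at most $2p\alpha(1-\alpha)$, for every $B$. The Gaussian case of the theorem follows from Guo and Zhang (2022). The same constant is known for the coordinates of a uniform point on a sphere (Carlen, Lieb and Loss, 2004).

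## 3. Pooled Tests

Negative dependence does not make every test conservative. It can raise a tail probability even while it lowers a variance. The next theorem bounds this effect for the two most common pooled statistics.

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $\gamma_n,\Gamma_n$ be those of the Gamma$(n,1)$ law. Put

$$
\beta(t)=\frac{\phi(t)}{\phi(t)+t\,\Phi(t)}.
$$

**Theorem 3.1.** *Let $(S_1,\dots,S_n)$ be NDS.*

*(a) If $a_k\ge0$, $\sum_k a_k^2=1$ and $t>0$, then*

$$
\mathbb P\Big(\sum_k a_k\Phi^{-1}(1-S_k)\ge t\Big)\le\beta(t).
$$

*(b) For each $t>0$, the supremum of this probability over all $n$ and all leave-one-out pivots of MTP$_2$ densities is $\beta(t)$, even with equal weights.*

*(c) For $t>n$,*

$$
\mathbb P\Big(-\sum_k\log S_k\ge t\Big)\le\frac{t\gamma_n(t)}{t\gamma_n(t)+(t-n)\Gamma_n(t)}.
$$

As $t\to\infty$, both bounds are asymptotic to the tails under independence. We have $\beta(1.645)\approx0.062$ and $\beta(1.74)<0.05$. Subvectors of NDS vectors are NDS, so we obtain the following procedure.

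**Test 3.1 (Pooled CSV test).** *Fix a set $A$ of indices, a threshold $\delta$, and weights $(a_k)_{k\in A}$ as above. Let $\beta(t_\alpha)=\alpha$. Reject the hypothesis that $\tilde\Lambda_k\le\delta$ for all $k\in A$ when*

$$
\sum_{k\in A}a_k\Phi^{-1}(1-\mathbb S_{k,\delta})\ge t_\alpha.
$$

Given $(U,V)$, this test has level at most $\alpha$, whatever the signals outside $A$. Inverting it in $\delta$ gives a lower confidence bound for $\max_{k\in A}\tilde\Lambda_k$.

## 4. Rank Estimation

Let $m=p-1$, fix $\delta$, and write $p_j=\mathbb S_{j,\delta}$. StrongStop selects

$$
\hat\kappa=\max\Big\{k\le m:\ \prod_{j=k}^m p_j^{1/j}\le\frac{\alpha k}{m}\Big\},\qquad\max\emptyset=0.
$$

CTT use $\delta=0$. Let $\hat\kappa'$ be the same rule with the threshold at $k=1$ lowered from $\alpha/m$ to $\alpha/(2m)$. We compare both rules with

$$
\kappa_\delta=\max\{k\le m:\tilde\Lambda_k>\delta\},
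$$

the last sample component whose signal exceeds $\delta$.

**Theorem 4.1.** *Let $N>p\ge3$ and $\alpha\le0.1$. For every $B$ and $\delta$, given $(U,V)$:*

*(a) $\mathbb P\big(\hat\kappa>\max(\kappa_\delta,1)\big)\le4\alpha^2$;*

*(b) $\mathbb P(\hat\kappa'>\kappa_\delta)\le\alpha$;*

*(c) $\mathbb P(\hat\kappa>\kappa_\delta)\le\alpha+\alpha^2\big(4.5+\tfrac12\log(1/\alpha)\big)$.*

*If $B=0$ and $\delta=0$, then also*

*(d) $\mathbb P(\hat\kappa>0)\le0.82\,\alpha+16\,\alpha^2$, which is at most $\alpha$ when $\alpha\le0.01$.*

For $p=2$ there is a single p-value, and both rules have level at most $\alpha$. At $\alpha=0.05$ the bound in (c) is $0.065$.

Part (d) uses Theorem 2.2, and cannot follow from NDS alone. Take $m=2$, and let $S_1$ be uniform on $(1-\alpha^2,1)$ when $S_2\le\alpha^2$, and uniform on $(0,1-\alpha^2)$ otherwise. This pair is NDS, but StrongStop rejects with probability $\alpha^2+(\alpha-\alpha^2)/(1-\alpha^2)>\alpha$.

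## 5. Comparison with the Integrated Test

The integrated statistic $\mathbb V_{k,0}$ of CTT is the survival function of the $k$th singular value given $d_1,\dots,d_{k-1}$, computed under $B=0$ and evaluated at $d_k$. Under $B=0$ these statistics are exactly independent, because they form a Rosenblatt (1952) transform.

Conditioning on less leaves more information for inference (Fithian, Sun and Taylor, 2014), but this does not by itself order two particular tests. Total positivity does.

**Theorem 5.1.** *For every $B\ne0$, $1\le k<p$ and $\alpha\in(0,1)$,*

$$
\mathbb P_B(\mathbb V_{k,0}\le\alpha)>\mathbb P_B(\mathbb S_{k,0}\le\alpha).
$$

*The CSV test may be replaced here by any test based on the singular values whose conditional level given $d_{-k}$ is at most $\alpha$ under $B=0$.*

For $k=1$ both tests have exact level $\alpha$. Thus the largest-root test is strictly more powerful than the Kac–Rice test against every alternative. For $k\ge2$ the theorem compares rejection probabilities only, since it also applies to nonzero $B$ of rank below $k$.

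## 6. Conclusions

Leave-one-out conditioning reverses the sign of a totally positive dependence. For singular values, this lets the CSV p-values be combined at a small, explicit cost in finite samples.

Several questions remain open. We have not proved that unmodified StrongStop keeps its level under pure noise at $\alpha=0.05$ or $0.1$. When $B\ne0$, $\kappa_0$ need not equal the rank of $B$, so Theorem 4.1 does not bound the probability of overestimating a nonzero rank. Our sharpness statements concern the whole MTP$_2$ class, and better constants may hold for singular values. Finally, $\sigma$ is assumed known throughout.

## Appendix

We take $\sigma=1$. By *Chebyshev's inequality* we mean that two nondecreasing functions of one random variable have nonnegative covariance.

### A.1. Lemma 1 and Proof

**Lemma 1.** *If $f$ is MTP$_2$, then $\bar F_j(t\mid x_{-j})$ is nondecreasing in $x_{-j}$ on the set where it is defined. The density (2.1) is MTP$_2$, and for it $S_j$ is strictly increasing in $d_k\in(d_{k+1},d_{k-1})$ whenever $k\ne j$.*

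*Proof.* For $x_{-j}\le x'_{-j}$ and $u<v$,

$$
f(v,x_{-j})f(u,x'_{-j})\le f(u,x_{-j})f(v,x'_{-j}). \tag{A.1}
$$

Integrate over $u<t<v$ and normalize. With $\bar F,\bar F'$ the two survival probabilities, this gives $\bar F(1-\bar F')\le(1-\bar F)\bar F'$, that is, $\bar F\le\bar F'$.

For $u<u'$ and $v<v'$ we have

$$
(u-v)(u'-v')-(u-v')(u'-v)=(u'-u)(v'-v)>0.
$$

Hence each factor $(d_i^2-d_j^2)_+$ is MTP$_2$ on $(0,\infty)^p$, and so is the product (2.1). When only $d_k$ is raised, the same identity makes (A.1) strict for $u<d_j<v$ close to $d_j$. This gives strict monotonicity. ∎

### A.2. Proof of Theorem 2.1

(a) Take $T_k=X_{-k}$. Given $T_k$, the variable $X_k$ has a density. So $S_k$ is uniform and independent of $T_k$, and $X_k$ is almost surely the conditional upper $S_k$-quantile, a nonincreasing function of $S_k$. By Lemma 1, each $S_j$ with $j\ne k$ is nondecreasing in $X_k$. This defines nonincreasing functions $\psi_{jk}(s,T_k)$ for almost every $s$, and we extend them by one-sided limits.

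(b) Take $S^*$ independent of everything else, and replace $S_k$ by $S_k^*$ for $k=1,\dots,n$ in turn. At step $k$, condition on $T_k$ and $S_1^*,\dots,S_{k-1}^*$, and put

$$
G(s,t)=h\big(S^*_1,\dots,S^*_{k-1},s,\psi_{k+1,k}(t,T_k),\dots,\psi_{nk}(t,T_k)\big).
$$

Supermodularity gives $G(s,s)+G(t,t)\le G(s,t)+G(t,s)$. Integrating over the unit square yields $\int G(s,s)\,ds\le\iint G(s,t)\,ds\,dt$. So no replacement lowers the expectation.

(c) Given $(U,V)$, the CSV pivots are the leave-one-out pivots of (2.1), so (a) applies. For the unconditional statement take $T_k=(d_{-k},U,V)$. By Lemma 1, $\psi_{jk}$ is strictly decreasing, so $\operatorname{Cov}(S_j,S_k\mid T_k)<0$. Since $\mathbb E(S_k\mid T_k)=\frac12$, the covariance is the mean of this conditional covariance. ∎

### A.3. Lemma 2 and Proof

**Lemma 2.** *Let $X>0$ have a log-concave density, let $X'$ be an independent copy, and let $r$ be interior to the support. Put*

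$$
a=\mathbb EX,\quad b=\mathbb E(r-X)_+,\quad\Delta=\mathbb E(X-X')_+,\quad s=\mathbb E\big[X1\{X>r\}\big]/a.
$$

*Then $r\Delta\le\lambda(s)\,ab$.*

*Proof. Step 1.* We first show that a log-concave density $f$ on $[0,1]$ satisfies

$$
\Delta\le\tfrac23\,a(1-a). \tag{A.2}
$$

Let $f_t\propto e^{2tx}$ on $[0,1]$ have the same mean as $f$. Unless $f=f_t$ almost everywhere, log-concavity makes $\{f>f_t\}$ a nondegenerate interval. For convex $g$, let $\ell$ be the affine function agreeing with $g$ at its endpoints. Then

$$
\int g\,(f-f_t)=\int(g-\ell)(f-f_t)\le0.
$$

Applying this in each argument of $(x-x')_+$ reduces (A.2) to the case $f=f_t$.

Let $F$ be the distribution function of $f_t$. For $t\neq0$, direct integration gives

$$
\Delta=\int_0^1F(1-F)=\frac14\Big(\frac{\coth t}{t}-\frac1{\sinh^2t}\Big),\qquad a(1-a)=\frac14\Big(1-\Big(\coth t-\frac1t\Big)^2\Big).
$$

So (A.2) is equivalent to $t\sinh t\cosh t+t^2-2\sinh^2t\ge0$. The left side equals

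$$
\sum_{j\ge3}\frac{(j-2)(2t)^{2j}}{2\,(2j)!}\ge0.
$$

The case $t=0$ follows by continuity.

*Step 2.* Return to the variable in the lemma. Let $u=\mathbb P(X>r)$ and $\mu=\mathbb E(X-r\mid X>r)$. Let $a_0,\Delta_0$ be the analogues of $a,\Delta$ for the law of $X$ given $X\le r$. Then

$$
(1-u)a_0=(1-s)a,\qquad(1-u)(r-a_0)=b,\qquad ru\le sa,\qquad u\le s.
$$

Splitting according to which of $X,X'$ exceed $r$,

$$
\Delta\le(1-u)^2\Delta_0+u(1-u)(r-a_0+\mu)+u^2\mu=(1-u)^2\Delta_0+u(b+\mu).
$$

After rescaling, (A.2) gives $r\Delta_0\le\frac23a_0(r-a_0)$. Therefore

$$
r\Delta\le\tfrac23(1-s)ab+sa(b+\mu)=\Big(\frac{2+s}3+\frac{s\mu}{b}\Big)ab.
$$

*Step 3.* The survival function of a log-concave density is log-concave. So, with $\eta>0$ the hazard rate at $r$, we have $\mathbb P(X>x)\le ue^{-\eta(x-r)}$ for all real $x$. Hence $\mu\le1/\eta$, and

$$
b\ge\int_0^{\log(1/u)/\eta}(1-ue^{\eta v})\,dv=\frac{\log(1/u)-1+u}{\eta}\ge\frac{\log(1/s)-1+s}{\eta}.
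$$

Substituting these bounds in Step 2 proves the lemma. ∎

### A.4. Proof of Theorem 2.2

Condition on all $d_j$ with $j\ne k,k+1$. The pair $x=d_{k+1}^2$, $y=d_k^2$ has density proportional to $(y-x)_+w(x)w(y)$, where

$$
w(z)=e^{-z/2}z^{(N-p-1)/2}\prod_{j\ne k,k+1}|z-d_j^2|\;1\{l<z<d_{k-1}^2\},\qquad l=d_{k+2}^2.
$$

The function $w$ is log-concave because $N>p$. Pivots are unchanged by increasing transformations, so $S_{k+1}=R(x,y)$, where

$$
R(x,y)=\frac{\int_x^y(y-z)w(z)\,dz}{\int_l^y(y-z)w(z)\,dz}.
$$

Let $H$ be the survival function of $x$ with $y$ integrated out:

$$
H(x)\propto\iint_{x<z<z'}(z'-z)w(z)w(z')\,dz\,dz'.
$$

We shall prove that

$$
S_{k+1}\ge H(x)^{\lambda(S_k)}. \tag{A.3}
$$

Fix $s$. Let $y_s(v)$ be the value of $y$ at which $S_k=s$ when the lower variable equals $v$. By Lemma 1, $y_s$ is nondecreasing.

Put $M=\int_v^\infty w$. Apply Lemma 2 to the density $w(v+\cdot)/M$ on $(0,\infty)$, with $r=y_s(v)-v$. The quantity called $s$ in that lemma is then our $s$. Differentiating,

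$$
-(\log H)'(v)=\frac{w(v)\,a}{M\Delta},\qquad -\partial_1\log R\big(v,y_s(v)\big)=\frac{w(v)\,r}{Mb}.
$$

By Lemma 2, the second quantity is at most $\lambda(s)$ times the first.

Next,

$$
-\partial_1\log R(v,y)=w(v)\Big/\int_v^\infty\Big(1-\frac{z-v}{y-v}\Big)_+w(z)\,dz
$$

is nonincreasing in $y$. So for $l<v\le x$,

$$
-\partial_1\log R\big(v,y_s(x)\big)\le-\lambda(s)(\log H)'(v).
$$

Integrating over $v\in(l,x)$, with $R(l,\cdot)=H(l)=1$, proves (A.3).

Finally, $H(x)$ is uniform given the conditioning variables. It is a function of $d_{-k}$, and hence is independent of $S_k$. The theorem follows. ∎

### A.5. Proof of Theorem 2.3

We use a Perron–Frobenius argument. Let $\mathcal H$ be the Hilbert space of $n$-tuples of mean-zero functions in $L^2(0,1)$. Define a bounded self-adjoint operator on $\mathcal H$ by

$$
(Kf)_k(s)=-\sum_{j\ne k}\mathbb E\big(f_j(S_j)\mid S_k=s\big).
$$

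Then $\operatorname{Var}\sum_kf_k(S_k)=\langle f,f\rangle-\langle f,Kf\rangle$. Variances are nonnegative, so $K\le I$. We must show that $K\ge-I$.

Let $\mathcal C\subset\mathcal H$ be the cone of tuples of nondecreasing functions. NDS gives $K\mathcal C\subset\mathcal C$, and Chebyshev's inequality gives $\langle f,g\rangle\ge0$ for $f,g\in\mathcal C$. If $f\in\mathcal C$ has spectral measure $\nu$, it follows that

$$
\int t^{2r+1}\,\nu(dt)=\langle f,K^{2r+1}f\rangle\ge0\qquad\text{for all integers }r\ge0.
$$

The measure $\nu$ has no mass above $1$. If it had mass below $-1$, these moments would tend to $-\infty$. So the spectral projection of $K$ on $(-\infty,-1)$ annihilates $\mathcal C$. The span of $\mathcal C$ contains all tuples of mean-zero step functions and is therefore dense. Hence that projection is zero.

For sharpness, take a normal pair with correlation $\rho\in(0,1)$. The normal scores of its pivots have correlation $-\rho$. The choice $f_1=-f_2=\Phi^{-1}$ gives the variance ratio $1+\rho$, which tends to $2$. ∎

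### A.6. Proof of Theorem 3.1

(a) Put $Z_k=\Phi^{-1}(1-S_k)$ and $Z=\sum_ka_kZ_k$. Let $g$ be bounded, nondecreasing and Lipschitz, with a right derivative $g'_+$ everywhere.

Given $T_k$, we have $Z=a_kZ_k+R(Z_k)$ with $R$ nonincreasing and $Z_k$ standard normal. Set $G(z)=g(a_kz+R(z))$. Differentiating the normal density with respect to its mean,

$$
\mathbb E\big(Z_kG(Z_k)\mid T_k\big)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\mathbb E\big(G(Z_k+\varepsilon)-G(Z_k)\mid T_k\big).
$$

Since $G(Z_k+\varepsilon)\le g(Z+a_k\varepsilon)$, dominated convergence gives $\mathbb EZ_kg(Z)\le a_k\mathbb Eg'_+(Z)$. Multiplying by $a_k$ and summing,

$$
\mathbb E\big[Zg(Z)-g'_+(Z)\big]\le0. \tag{A.4}
$$

Write $\beta=\beta(t)$, and take $g(z)=\beta\,\Phi(z\wedge t)/\phi(z\wedge t)$. This is admissible because $\Phi(z)/\phi(z)=\int_0^\infty e^{zv-v^2/2}dv$. For $z<t$ we have $zg-g'_+=-\beta$. For $z\ge t$ we have $zg-g'_+\ge t\beta\Phi(t)/\phi(t)=1-\beta$. Thus (A.4) gives $\mathbb P(Z\ge t)\le\beta$.

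(b) Fix $t'>t$, and let $X\in\mathbb R^n$ have density proportional to

$$
\exp\big\{-\tfrac12|x|^2+\tfrac12(v-t')_+^2\big\},\qquad v=n^{-1/2}\sum_kx_k.
$$

This is MTP$_2$, since a convex function of a sum is supermodular. The variable $v$ has density proportional to $\phi(v)$ for $v\le t'$, and to $\phi(t')e^{-t'(v-t')}$ for $v>t'$. So $\mathbb P(v>t')=\beta(t')$ for every $n$.

Condition on a value $v>t'$ and let $n\to\infty$. The component of $X$ orthogonal to $(1,\dots,1)$ is standard normal on that hyperplane. Hence $\max_k|X_k|\le2\sqrt{\log n}$ with probability tending to one, and we work on this event.

Given $X_{-k}$, the density of the $k$th coordinate at $z$ is proportional to

$$
\exp\Big\{-\tfrac12z^2+\tfrac12\big(v-t'+(z-X_k)/\sqrt n\big)_+^2\Big\}.
$$

Removing the positive part gives a normal density, under which $X_k$ has standard score

$$
Z_k^0=\sqrt{\tfrac n{n-1}}\,\Big(X_k-\frac{v-t'}{\sqrt n}\Big).
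$$

The removal only adds mass, and only on $z<X_k-(v-t')\sqrt n$. This set has normal probability at most $e^{-cn}$, with $c>0$ not depending on $k$ or $n$. So $|1-S_k-\Phi(Z_k^0)|\le e^{-cn}$.

As $|Z_k^0|\le3\sqrt{\log n}$, we get $Z_k=Z_k^0+o(1/n)$ uniformly in $k$. Therefore $n^{-1/2}\sum_kZ_k\to t'$, and $\liminf_n\mathbb P(Z\ge t)\ge\beta(t')$. Now let $t'\downarrow t$.

(c) Put $E_k=-\log S_k$ and $W=\sum_kE_k$. Repeat the argument of (a), replacing the shift by the scaling $E_k\mapsto(1+\varepsilon)E_k$. This gives $\mathbb E(E_k-1)g(W)\le\mathbb EE_kg'_+(W)$, and hence

$$
\mathbb E\big[(W-n)g(W)-Wg'_+(W)\big]\le0.
$$

Let $\beta$ now denote the claimed bound. Take

$$
g(w)=\beta\,\frac{\Gamma_n(w)}{w\gamma_n(w)}=\beta\int_0^1v^{n-1}e^{w(1-v)}dv\qquad(0<w\le t),
$$

and $g(w)=g(t)$ for $w>t$. Then $(w-n)g-wg'_+$ equals $-\beta$ for $w<t$ and is at least $1-\beta$ for $w\ge t$. The bound follows. ∎

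### A.7. Proof of Theorem 4.1

Condition on $(U,V)$. Put $q_k=\prod_{j=k}^mS_j^{1/j}$ and $q_{m+1}=1$, and define

$$
y_k=\Big(\frac{\alpha k}{m\,q_{k+1}}\Big)^k,\qquad A_k=\{q_k\le\alpha k/m\}=\{S_k\le y_k\}.
$$

For $j>\kappa_\delta$ we have $p_j\ge S_j$. So $\hat\kappa=k>\kappa_\delta$ implies $A_k$.

Let $c_k=(k/(k+1))^k$. If $k<m$ and $A_{k+1}$ fails, then $y_k\le c_k$. Also $y_m=\alpha^m\le c_m$. Hence, if $k$ is the largest index for which $A_k$ occurs, then $S_k\le y_k\wedge c_k$.

The threshold $y_k$ is nonincreasing in the other pivots. By NDS it is stochastically increasing in $S_k$. Averaging over values of $S_k$ above $s$ gives

$$
\mathbb P(y_k\ge s\mid S_k=s)\le\frac{\mathbb P(y_k\ge s)}{1-s}. \tag{A.5}
$$

Integrating over $s\in(0,c)$ and using convexity,

$$
\mathbb P(S_k\le y_k\wedge c)\le\mathbb E\log\frac1{1-y_k\wedge c}\le\frac{\mathbb Ey_k}c\log\frac1{1-c}. \tag{A.6}
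$$

By (2.4),

$$
\mathbb Ey_k\le\Big(\frac{\alpha k}m\Big)^k\prod_{j=k+1}^m\frac j{j-k}=\binom mk\Big(\frac{\alpha k}m\Big)^k\le\frac{(\alpha k)^k}{k!}. \tag{A.7}
$$

(a) For $k\ge2$ we have $c_k\le\frac49$, and $\frac94\log\frac95<\frac43$. Successive terms $(\alpha k)^k/k!$ have ratio at most $e\alpha$. Therefore

$$
\mathbb P\Big(\bigcup_{k\ge2}A_k\Big)\le\frac43\cdot\frac{2\alpha^2}{1-e\alpha}\le3.67\,\alpha^2. \tag{A.8}
$$

(b) Outside the union in (A.8), $\hat\kappa'>\kappa_\delta$ requires $S_1\le(y_1/2)\wedge\frac14$. Inequality (A.6) holds equally for $y_1/2$, and bounds the probability of this event by $2\alpha\log\frac43<0.58\,\alpha$. Adding (A.8) gives a total below $0.95\,\alpha$.

(c) Write $y=y_1$. It remains to bound $\mathbb P(S_1\le y\wedge\frac12)$.

Let $y^*$ be $y$ computed from independent uniforms. Then $\mathbb Ey^*=\alpha$. By Rényi's representation, the corresponding $q_2$ is distributed as the second smallest of $m$ uniforms. Hence

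$$
\mathbb P(y^*\ge s)\le\binom m2\Big(\frac\alpha{ms}\Big)^2\le\frac{\alpha^2}{2s^2}.
$$

Let $\omega(s)=1/\max(s,1-s)$, and fix $s_0\in[0,\frac12)$. Since $s\,\omega(s)$ is nondecreasing, $\int_{s_0}^{y\vee s_0}\omega$ is a convex function of $\log y$. Also, $\log y$ is a sum of nonincreasing functions of single pivots. So (A.5) and then (2.4) give

$$
\mathbb P\big(s_0<S_1\le y\wedge\tfrac12\big)\le\int_{s_0}^\infty\omega(s)\,\mathbb P(y\ge s)\,ds\le\int_{s_0}^\infty\omega(s)\,\mathbb P(y^*\ge s)\,ds. \tag{A.9}
$$

Take $s_0=0$ and write $\omega=1+(\omega-1)$. As $\omega\le1$ on $[1,\infty)$, the right side is at most

$$
\alpha+\int_0^\alpha\frac{s\,ds}{1-s}+\frac{\alpha^2}2\int_\alpha^{1/2}\frac{ds}{s(1-s)}+\frac{\alpha^2}2\int_{1/2}^1\frac{1-s}{s^3}\,ds\le\alpha+\alpha^2\Big(0.81+\frac12\log\frac1\alpha\Big).
$$

Adding (A.8) proves (c).

(d) Take $s_0=1/20$. The right side of (A.9) is at most

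$$
\frac{\alpha^2}2\Big(\int_{1/20}^{1/2}\frac{ds}{s^2(1-s)}+\int_{1/2}^\infty\frac{ds}{s^3}\Big)=\frac{\alpha^2}2(20+\log19)<11.5\,\alpha^2.
$$

For the remaining range, stochastic monotonicity gives

$$
\mathbb P(S_1\le y\wedge s_0)=\int_0^{s_0}\mathbb P(y\ge s\mid S_1=s)\,ds\le\mathbb E(y\mid S_1=s_0).
$$

Write $y=(\alpha/m)S_2^{-1/2}G$, where $G=\prod_{j=3}^mS_j^{-1/j}$. Fix $S_1=s_0$ and $d_3,\dots,d_p$, so that only $d_2$ is random. By Lemma 1, $d_1$ is a nondecreasing function of $d_2$, and hence $G$ is nonincreasing in $d_2$.

By (A.3), $S_2^{-1/2}\le H^{-\lambda/2}$, where $\lambda=\lambda(s_0)<0.71$ and $H$ is uniform and decreasing in $d_2$. Applying Chebyshev's inequality and averaging over $d_3,\dots,d_p$,

$$
\mathbb E(y\mid S_1=s_0)\le\frac\alpha m\cdot\frac2{2-\lambda}\,\mathbb E(G\mid S_1=s_0).
$$

The function $s\mapsto\mathbb E(G\mid S_1=s)$ is nondecreasing, so its value at $s_0$ is at most $\mathbb EG/(1-s_0)$. By (2.4), $\mathbb EG\le\prod_{j=3}^m j/(j-1)=m/2$. Therefore

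$$
\mathbb P(S_1\le y\wedge s_0)\le\frac\alpha{(2-\lambda)(1-s_0)}<0.82\,\alpha.
$$

Adding the two ranges and (A.8) proves (d). ∎

### A.8. Proof of Theorem 5.1

We use the following result (Karlin and Rinott, 1980): if a random vector has an MTP$_2$ density, then any two coordinatewise nondecreasing, square-integrable functions of it have nonnegative covariance.

The likelihood ratio of the singular values under $B$, relative to $B=0$, is

$$
L(d)=e^{-\|B\|_F^2/2}\,\mathbb E\exp\Big(\sum_jd_jU_j^TBV_j\Big)=e^{-\|B\|_F^2/2}\,\mathbb E\prod_j\cosh\big(d_jU_j^TBV_j\big).
$$

Here $U,V$ are independent uniform orthonormal frames, and the second equality averages over the signs of the columns of $U$. This formula defines $L$ on all of $[0,\infty)^p$. When $B\ne0$, it is strictly increasing in each coordinate. It grows at most exponentially, so all expectations below are finite.

Let $c=c(d_1,\dots,d_{k-1})\in(0,d_{k-1})$ be the null upper $\alpha$-quantile of $d_k$ given the larger singular values. The integrated test is $\varphi=1\{d_k\ge c\}$. Let $\chi(d)\in[0,1]$ satisfy $\mathbb E_0(\chi\mid d_{-k})\le\alpha$.

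Write $L_c$ for $L$ with $d_k$ replaced by $c$, and put $h=\mathbb E_0(\varphi\mid d_{-k})$. Then

$$
\mathbb E_B(\varphi-\chi)\ge\mathbb E_0\big[(\varphi-\chi)(L-L_c)\big]+\mathbb E_0\big[(h-\alpha)L_c\big].
$$

For the second term, condition on $d_1,\dots,d_{k-1}$. The remaining singular values have an MTP$_2$ density, and $h$ has mean $\alpha$. The function $L_c$ is nondecreasing in $d_{k+1},\dots,d_p$. By Lemma 1 so is $h$, which we extend monotonically off the support. The second term is therefore nonnegative.

In the first term, $\varphi-\chi$ and $L-L_c$ are both nonnegative when $d_k\ge c$ and both nonpositive when $d_k<c$. So the integrand is nonnegative. The event $\{d_{k+1}>c\}$ has positive probability. On it, $\varphi=1$, $L>L_c$ and $\mathbb E_0(1-\chi\mid d_{-k})\ge1-\alpha$. Hence the first term is strictly positive. ∎
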